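# Rate-Dependent Friction Laws as Limits of Tresca Sweeping Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limits of the sweeping processes that model quasistatic contact with Tresca friction when the friction bound may vary arbitrarily fast in time and space. For a homogeneous isotropic body with a flat contact face, we prove that every friction law whose force is a nondecreasing concave function of the slip speed is such a limit. One sequence of smooth friction bounds serves for all loads, and the displacements converge in the energy norm, uniformly in time. In plane elasticity, concavity is also necessary. In three dimensions it is not. Finally, we transfer these results to viscoelastic bodies with long memory.

## 1 Introduction

Moreau's sweeping process [14] describes a point dragged by a moving convex set. Quasistatic contact with Tresca friction is one of its standard realizations: the moving set consists of the forces allowed by the friction bound. In this model, the force at a sliding point does not depend on the slip speed.

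Recently, Godoy, Torres-Valdebenito and Vilches [8] developed a fixed-point theory for history-dependent sweeping processes and applied it to a viscoelastic body with long memory. Later existence and stability results can be found in [9, 10]. In the contact model of [8, Section 7], the friction bound $g(t,x)$ depends on time, and no modulus of continuity is prescribed for this dependence. Such a modulus is what controls the variation of the moving set. This suggests a question: *if the friction bounds are regular but subject to no uniform control, which friction laws can appear in the limit?* The bounds must be chosen independently of the load, so they cannot react to the motion.

In the homogenization results closest to our setting, the type of the law is preserved. Tresca's law persists under oscillating elastic coefficients [19], and Coulomb's law persists under a spatially oscillating friction coefficient [1]. On the other hand, several mechanisms are known to create a dependence on speed. These include the renewal of elastic bonds [12, 16], the normal vibration of a spring and slider [15], and thermal noise [18]. We know of no earlier description of the laws that Tresca's law alone can generate on an elastic continuum.

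In this paper, we consider laws in which the force opposes the slip and has magnitude $F(s)$ at slip speed $s$, with $F$ nondecreasing. We prove that, in plane elasticity, $F$ is a limit of Tresca laws **if and only if it is concave**. Thus linear viscous friction, the laws $a+bs$ and $\log(1+s)$, and the powers $s^r$ with $0<r\le1$ are limits, whereas quadratic drag is not. The necessity of concavity requires no periodicity or boundedness of the approximating sequence. In three dimensions, all concave laws are still limits, and so are some nonconcave ones.

Our construction realizes the mechanisms of [12, 15, 16] by concentrating friction on asperities of the critical size of Cioranescu and Murat [4], so that the body itself supplies the springs. The obstruction in the plane comes from a convexity property of the slip as a function of the load.

Sections 2 and 3 contain the tools and the hypotheses. Section 4 constructs the concave laws, Section 5 proves the converse in the plane, and Section 6 gives the three-dimensional example. The last section treats the viscoelastic model with long memory.

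## 2 Preliminaries

We set $I:=[0,T]$ and write $\operatorname{Sign}$ for the subdifferential of the Euclidean norm. The letter $C$ denotes positive constants that may change from line to line.

### 2.1 Convex and Variational Analysis Tools

Let $V$ be a separable real Hilbert space and $G\subset\mathbb R^m$ a bounded open set. Let $\gamma\colon V\to L^3(G)^m$ be a bounded linear map with dense range, so that $\gamma^*\colon L^{3/2}(G)^m\to V$ is injective. The space of *loads* is
$$\mathcal L:=\{f\in H^1(I;V): f(0)=0\}.$$

A *friction bound* is a nonnegative Lipschitz map $g\colon I\to L^{3/2}(G)$. The closed convex sets $K_g(t):=\{\gamma^*\lambda:|\lambda|\le g(t)\}$ are then Lipschitz in $t$ for the Hausdorff distance. By [5, Proposition 1], the sweeping process
$$\dot y(t)\in-N_{K_g(t)}(y(t))+\dot f(t)\tag{1}$$
has a unique solution for each $y(0)\in K_g(0)$, and $\|\dot y-\dot f\|\le\|\dot f\|+\|\gamma\|\operatorname{Lip}(g)$ a.e. When $y(0)=0$, we write $S_gf:=f-y$. Equivalently, $u=S_gf$ solves the Tresca problem
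$$u+\gamma^*\lambda=f,\qquad \lambda\in g\operatorname{Sign}(\gamma\dot u),\qquad u(0)=0.\tag{2}$$

A *friction law* is a nondecreasing, right-continuous function $F\colon(0,\infty)\to[0,\infty)$. Its dissipation potential is the proper, convex, lower semicontinuous function
$$J_F(v):=\int_G\int_0^{|\gamma v(x)|}F(s)\,ds\,dx.$$
We denote by $S_Ff$ the solution of
$$f-u\in\partial J_F(\dot u),\qquad u(0)=0.\tag{3}$$
For $y=f-u$, this reads $\dot y+\partial J_F^*(y)\ni\dot f$. Hence (3) has a unique solution in $\mathcal L$ by [3, Théorème 3.6].

In both problems, monotonicity gives $\|y_1(t)-y_2(t)\|\le\|y_1(0)-y_2(0)\|+\int_0^t\|\dot f_1-\dot f_2\|$. Therefore, for $S=S_g$ or $S=S_F$,
$$\|Sf_1(t)-Sf_2(t)\|\le2\int_0^t\|\dot f_1-\dot f_2\|\,ds.\tag{4}$$

**Lemma 2.1.** *For every friction bound $g$, there are smooth, bounded, strictly positive friction bounds $g_k$ such that $S_{g_k}f\to S_gf$ in $C(I;V)$, uniformly for $f$ in bounded subsets of $\mathcal L$.*

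*Proof.* Extend $g$ by zero in $x$ and constantly in $t$, mollify, and add $1/k$. Then $g_k\to g$ in $C(I;L^{3/2})$ and $\operatorname{Lip}(g_k)\le\operatorname{Lip}(g)$. The solutions $u_k=S_{g_k}f$ are thus bounded in $H^1(I;V)$. With $u=S_gf$, (2) gives
$$\frac12\frac d{dt}\|u-u_k\|^2\le\int_G(g_k-g)\big(|\gamma\dot u|-|\gamma\dot u_k|\big),$$
and the result follows by integration. ∎

**Lemma 2.2.** *Let $\tilde y=\gamma^*\mu\in H^1(I;V)$ with $|\mu|\le g$. Suppose that $\dot f-\dot{\tilde y}=\tilde v+\tilde e$, where $\tilde v,\tilde e\in L^1(I;V)$. Then the solution of (1) with $y(0)=\tilde y(0)$ satisfies*
$$\|y-\tilde y\|_\infty\le2\|\tilde e\|_{L^1(I;V)}+\sqrt{2\mathcal D},\qquad \mathcal D:=\int_I\int_G\big(g|\gamma\tilde v|-\mu\cdot\gamma\tilde v\big).$$

*Proof.* Since $y(t)$ and $\tilde y(t)$ belong to $K_g(t)$,
$$\frac12\frac d{dt}\|y-\tilde y\|^2\le\langle\tilde v+\tilde e,y-\tilde y\rangle\le\int_G\big(g|\gamma\tilde v|-\mu\cdot\gamma\tilde v\big)+\|\tilde e\|\,\|y-\tilde y\|.$$
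Integrate and solve the resulting quadratic inequality for $\|y-\tilde y\|_\infty$. ∎

### 2.2 Linear Elasticity Tools

Let $d\in\{2,3\}$ and $m:=d-1$. We identify $\{x_d=0\}$ with $\mathbb R^m$ and write $v=(v',v_d)$. Let $a(u,v):=\int\mathcal A\nabla^su:\nabla^sv$, where $\nabla^s$ is the symmetric gradient and $\mathcal A$ is a constant, isotropic, positive definite elasticity tensor. The fundamental solution of the Lamé system is the Kelvin matrix
$$\mathcal K(x)=-\alpha_1\log|x|\,\mathrm{Id}+\alpha_2\frac{x\otimes x}{|x|^2}\quad(d=2),\qquad \mathcal K(x)=\frac{\alpha_1}{|x|}\mathrm{Id}+\alpha_2\frac{x\otimes x}{|x|^3}\quad(d=3),$$
with $\alpha_1,\alpha_2>0$.

Let $U$ be an $H^1$ field on a half-ball of $\{x_d>0\}$, with $U_d=0$ on the flat face. Consider the identity
$$a(U,v)=\int_{\mathbb R^m}\phi\cdot v'\tag{5}$$
for all $H^1$ fields $v$ that vanish near the curved boundary and satisfy $v_d=0$ on the flat face. Extend $U'$ evenly and $U_d$ oddly. By isotropy, (5) holds exactly when the extension solves the Lamé system in the whole ball with force $2(\phi,0)\delta_{\{x_d=0\}}$.

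In particular, for compactly supported $\phi\in L^{3/2}(\mathbb R^m)^m$, (5) holds for the single layer potential
$$U_\phi(x):=2\int_{\mathbb R^m}\mathcal K(x-\xi)(\phi(\xi),0)\,d\xi.$$
For supports in a fixed compact set, $\phi\mapsto U_\phi$ is bounded from $H^{-1/2}$ to $H^1_{\rm loc}$. See [11] for these potentials and for the Sobolev spaces used below.

## 3 Technical assumptions

The following hypotheses describe the body. The first two are in force throughout, and the third is needed only in Section 7.

$(\mathcal H^\Omega)$ The set $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain. Its boundary is the disjoint union of measurable sets $\Gamma_D$, $\Gamma_N$ and $\Gamma_C$, where $\Gamma_D$ has positive measure and $\emptyset\ne\Gamma_C\subset\{x_d=0\}$. Each point of $\Gamma_C$ has a neighborhood in which $\Omega$ coincides with $\{x_d>0\}$ and $\partial\Omega$ coincides with $\Gamma_C$.

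$(\mathcal H^{\mathcal A})$ The elasticity tensor is constant, isotropic and positive definite.

We apply Section 2.1 to
$$V:=\{v\in H^1(\Omega)^d: v=0\text{ on }\Gamma_D,\ v_d=0\text{ on }\Gamma_C\},$$
with inner product $a$, with $G=\Gamma_C$ and with $\gamma v=v'|_{\Gamma_C}$. By Korn's inequality, the norm of $V$ is equivalent to the $H^1$ norm.

$(\mathcal H^B)$ The operator $B\colon C(I;V)\to\mathcal L$ satisfies, for some $\kappa_B\geq0$,
$$\int_0^t\Big\|\frac d{ds}(Bu_1-Bu_2)\Big\|\,ds\le\kappa_B\int_0^t\|u_1-u_2\|\,ds\quad\text{for all }u_1,u_2\text{ and }t\in I.$$

**Definition 3.1.** A friction law $F$ is *attainable* if there is a sequence of friction bounds $g_n$ such that $S_{g_n}f\to S_Ff$ in $C(I;V)$ for every $f\in\mathcal L$.

By Lemma 2.1, each $g_n$ can be taken smooth, bounded and strictly positive. By (4), it suffices to consider a dense set of loads, such as those produced by body forces in $L^2(\Omega)^d$.

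## 4 Concave Friction Laws

In this section, we prove that concave laws are attainable. We first reduce the problem to motions with constant velocity.

We say that $F$ has *property* (S) if the following holds. For every $\epsilon>0$ and finitely many pairs $(v_i,p_i)$ with $p_i\in\partial J_F(v_i)$, there is a friction bound $g$ such that, for each $i$, the process (1) with $\dot f\equiv v_i$ has a solution with $\|y-p_i\|_\infty\le\epsilon$.

The proof of assertion (a) below uses Bénilan's doubling of the time variable [2].

**Lemma 4.1.**

(a) *A friction law with property* (S) *is attainable.*

(b) *Suppose that the laws $F_k$ have property* (S), *satisfy $F_k(s)\le C(1+s)$, and converge pointwise to a friction law $F$. Then $F$ has property* (S).

*Proof.* (a) Take a countable dense subset of the graph of $\partial J_F$. By (S), there are bounds $g_n$ such that, for each $(v,p)$ in this subset, (1) with $g=g_n$ and $\dot f\equiv v$ has solutions converging uniformly to $p$.

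Fix $f\in\mathcal L$, and set $u=S_Ff$, $y=f-u$ and $y_n=f-S_{g_n}f$. Extend all these functions by zero to negative times. Both $y$ and $y_n$ are bounded by $M:=\|\dot f\|_{L^1}$. For $(v,p)$ in the graph, let $\eta_n(v,p)\ge0$ be the least number such that
$$\tfrac12\|y_n(t_2)-p\|^2-\tfrac12\|y_n(t_1)-p\|^2\le\int_{t_1}^{t_2}\langle\dot f-v,y_n-p\rangle\,dt+\eta_n(v,p)\tag{6}$$
whenever $-1\le t_1\le t_2\le T$. At negative times the integrand equals $\langle v,p\rangle\ge0$. Hence monotonicity of the normal cone gives $\eta_n\to0$ on the dense subset. Since the $\eta_n$ are locally equi-Lipschitz, they tend to zero on the whole graph. By dominated convergence,
$$E_n:=\int_0^T\eta_n(\dot u(s),y(s))\,ds\to0.$$

Fix $b\in I$ and $\sigma\in(0,1)$. Apply (6) on $[s-\sigma,s]$ with $(v,p)=(\dot u(s),y(s))$, and integrate over $s\le b$. Next, integrate the identity
$$\partial_s\tfrac12\|y_n(t)-y(s)\|^2=-\langle\dot f(s)-\dot u(s),y_n(t)-y(s)\rangle$$
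over the same region $\{s\le b,\ s-\sigma\le t\le s\}$. When we add the results, the terms containing $\dot u$ cancel, as do the boundary terms on $t=s$ and $t=s-\sigma$. We obtain
$$\frac1{2\sigma}\int_{b-\sigma}^b\|y_n(t)-y(b)\|^2dt\le2M\sup_{0\le r\le\sigma}\int_0^T\|\dot f(s)-\dot f(s-r)\|\,ds+\frac{E_n}\sigma.\tag{7}$$

Given $\epsilon>0$, choose finitely many pairs $(v_i,p_i)$ in the graph such that the $p_i$ form an $\epsilon$-net of the compact set $y(I)$. Take $i$ with $\|y(b)-p_i\|\le\epsilon$. For $t\in[b-\sigma,b]$, (6) gives
$$\tfrac12\|y_n(b)-p_i\|^2\le\|y_n(t)-y(b)\|^2+\epsilon^2+(2M+\epsilon)\int_{b-\sigma}^b\|\dot f-v_i\|+\eta_n(v_i,p_i).$$
Average in $t$, use (7), and take the supremum over $b$. Letting $n\to\infty$, then $\sigma\to0$, then $\epsilon\to0$, we conclude that $\|y_n-y\|_\infty\to0$.

(b) The primitives of the $F_k$ converge locally uniformly and have uniformly quadratic growth. Since $\gamma$ maps into $L^3$, we have $J_{F_k}\to J_F$ uniformly on bounded subsets of $V$.

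Given $p\in\partial J_F(v)$, let $v_k$ minimize $J_{F_k}+\frac12\|\cdot-v-p\|^2$. The $v_k$ are bounded, and $v$ minimizes the limit functional. Strong convexity therefore gives $v_k\to v$. Moreover, $p_k:=v+p-v_k$ belongs to $\partial J_{F_k}(v_k)$ and tends to $p$. Property (S) for $F$ now follows from the continuous dependence of (1) on $\dot f$. ∎

We next show that a small asperity behaves as a spring in series with a slider. If $d=2$, we call every positive number an *admissible compliance*. If $d=3$, the admissible compliances are the positive multiples of the matrices
$$\mathsf M_E:=\int_0^\pi\frac{\alpha_1\mathrm{Id}+\alpha_2\,\xi_\theta\otimes\xi_\theta}{|E\xi_\theta|}\,d\theta,\qquad\xi_\theta=(\cos\theta,\sin\theta),\tag{8}$$
where $E$ is an invertible $2\times2$ matrix. This class contains the positive multiples of the identity and is invariant under orthogonal conjugation.

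Let $Q_0:=(-\frac12,\frac12)^m$, $D_0:=Q_0\times(0,1)$ and $W:=\{v\in H^1(D_0)^d:v_d=0\text{ on }Q_0\}$.

**Lemma 4.2.** *Let $\mathsf M$ be an admissible compliance. For all large $c$, there are a probability density $\nu\in L^{3/2}(Q_0)$ and a linear map $Z\colon\mathbb R^m\to W$, with values supported in $\{|x|\le\frac13\}$, such that for all $q\in\mathbb R^m$, $v\in W$ and $\varphi\in H^1(D_0)$:*

(i) $|(Zq)'-c\mathsf Mq|\le C|q|$ *a.e. on* $\{\nu>0\}$;

(ii) $\big|\int_{Q_0}(\nu-1)\,q\cdot v'-a(Zq,v)\big|\le C|q|\,\|\nabla v\|_{L^2(D_0)}$;

(iii) $a(Zq,Zq)\le Cc|q|^2$ *and* $\big|\int_{Q_0}(\nu-1)\varphi\big|\le C\sqrt c\,\|\nabla\varphi\|_{L^2(D_0)}$.

*The constants do not depend on $c$ and are uniform over the orthogonal conjugates of $\mathsf M$.*

*Proof.* If $d=2$, take $\nu=\frac1{2r}1_{(-r,r)}$. On $(-r,r)$ we have $U_{\nu q}'=2\alpha_1\log(1/r)\,q+O(|q|)$, and we choose $r$ so that $2\alpha_1\log(1/r)=c\mathsf M$.

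If $d=3$, we use Mindlin's traction [13],
$$\nu(x)=\frac{|\det E|}{2\pi r^2}\big(1-|Ex|^2/r^2\big)^{-1/2}\quad\text{on }\{|Ex|<r\},$$
and $\nu=0$ elsewhere. The integral of $(1-|Ex|^2/r^2)^{-1/2}$ along any chord of this ellipse with direction $\xi_\theta$ is $\pi r/|E\xi_\theta|$. Polar coordinates centered at a point of the ellipse therefore give $U_{\nu q}'=r^{-1}|\det E|\,\mathsf M_Eq$ at that point. We choose $r$ so that this equals $c\mathsf Mq$.

In both cases $\operatorname{supp}\nu\subset\{|x|\le\frac18\}$ for large $c$. Let $\chi$ be a smooth radial function, equal to $1$ for $|x|\le\frac14$ and to $0$ for $|x|\ge\frac13$. Set $Zq:=\chi U_{\nu q}$, so that (i) holds.

On the support of $\nabla\chi$, the field $U_{\nu q}$ and its gradient are bounded by $C|q|$. By (5),
$$a(Zq,v)=a(U_{\nu q},\chi v)+O(|q|\|v\|_{H^1})=\int\nu\,q\cdot v'+O(|q|\|v\|_{H^1}).$$
The left side of (ii) is unchanged when a constant is added to $v'$. Thus (ii) follows from the trace and Poincaré inequalities.

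The first bound in (iii) follows from (ii) with $v=Zq$, together with (i) and Korn's inequality. The second then follows from (ii) with $q$ the first coordinate vector and $v=(\varphi q,0)$. ∎

Let $\mathsf M$ be admissible, and let $R\ge0$ be Lipschitz and $1$-periodic with $R(0)=0$. For $w\in\mathbb R^m$, let $P(\cdot,w)$ solve
$$P\in R(\tau)\operatorname{Sign}(w-\mathsf M\,\partial_\tau P),\qquad P(0,w)=0.\tag{9}$$
This is the sweeping process by the balls of radius $R(\tau)$, with forcing $\mathsf M^{-1}w$, for the inner product defined by $\mathsf M$. Hence $P$ is $1$-periodic in $\tau$, Lipschitz in $w$, and satisfies $|\partial_\tau P|\le C(1+|w|)$.

For an orthogonal matrix $O$, the function $P_O(\tau,w):=OP(\tau,O^\top w)$ solves (9) with $O\mathsf MO^\top$ in place of $\mathsf M$. Using the Haar probability measure, define
$$\mathbf F(w):=\int_{O(m)}\int_0^1P_O(\tau,w)\,d\tau\,dO.$$
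By equivariance, $\mathbf F(0)=0$ and $\mathbf F(w)=F_{\mathsf M,R}(|w|)\,w/|w|$ for a scalar function $F_{\mathsf M,R}$. Two solutions of (9) satisfy
$$(P-\tilde P)\cdot(w-\tilde w)\ge\tfrac12\partial_\tau\big[\mathsf M(P-\tilde P)\cdot(P-\tilde P)\big].$$
Integration over a period shows that $\mathbf F$ is monotone. Thus $F=F_{\mathsf M,R}$ is a bounded Lipschitz friction law, and $\partial J_F(v)=\{\gamma^*\mathbf F(\gamma v)\}$.

**Proposition 4.1.** *Every law $F_{\mathsf M,R}$ has property* (S).

*Proof.* Fix a period $h>0$ and let $\delta>0$ be small. Consider the cubes $Q$ of the grid $\delta(\mathbb Z^m+Q_0)$ such that $Q\subset\Gamma_C$ and $D_Q:=Q\times(0,\delta)\subset\Omega$. They fill $\Gamma_C$ in measure as $\delta\to0$. Attach to them independent, uniformly distributed random pairs $(\theta_Q,O_Q)\in[0,1]\times O(m)$.

For a cube $Q$ with center $x_Q$, apply Lemma 4.2 to $\mathsf M_Q:=O_Q\mathsf MO_Q^\top$ with $c=h/\delta$. Set
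$$\nu_Q(x):=\nu\Big(\frac{x-x_Q}\delta\Big),\qquad Z_Qq(x):=\delta\,(Zq)\Big(\frac{x-x_Q}\delta\Big),$$
both extended by zero. After scaling, the lemma gives
$$|\gamma Z_Qq-h\mathsf M_Qq|\le C\delta|q|\ \text{ on }\{\nu_Q>0\},\qquad\|Z_Qq\|^2\le Ch|Q||q|^2,\tag{10}$$
$$\big|\big\langle\gamma^*\big((\nu_Q-1_Q)q\big)-Z_Qq,\,v\big\rangle\big|\le C(\delta|Q|)^{1/2}|q|\,\|\nabla v\|_{L^2(D_Q)},\tag{11}$$
$$\Big|\int_Q(\nu_Q-1)\varphi\Big|\le C(h|Q|)^{1/2}\|\nabla\varphi\|_{L^2(D_Q)}.\tag{12}$$
We define the friction bound
$$g(t,x):=\sum_QR(t/h+\theta_Q)\,\nu_Q(x).$$

Let $v$ be one of the finitely many velocities in (S). Put $w:=\gamma v$ and $p:=\gamma^*\mathbf F(w)$, and let $w_Q$ be the mean of $w$ on $Q$. Set
$$q_Q(t):=P_{O_Q}(t/h+\theta_Q,w_Q),\qquad q:=\sum_Qq_Q1_Q,\qquad\mu:=\sum_Qq_Q\nu_Q,\qquad z:=\sum_QZ_Qq_Q.$$
Then $|\mu|\le g$, and $\|z\|_\infty\le C\sqrt h$ by (10). Below, $C_h$ may depend on $h$ and $v$, but not on $\delta$.

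*Claim 1: The function $e:=\gamma^*\mu-z-p$ tends to zero in $H^1(I;V)$, in probability, as $\delta\to0$.*

*Proof of Claim 1.* Write
$$e=(\gamma^*\mu-\gamma^*q-z)+\gamma^*(q-\mathbb Eq)+\gamma^*(\mathbb Eq-\mathbf F(w)).$$
Both $q(t)$ and $\dot q(t)$ are bounded by $C_h$ in $L^2(\Gamma_C)$. By (11) and the Cauchy–Schwarz inequality, the first term has norm at most $C_h\sqrt\delta$.

The second term is a sum of independent centered variables in the Hilbert space $H^1(I;V)$. Since $\|1_Q\|_{L^{3/2}}=|Q|^{2/3}$, its expected squared norm is at most $C_h\sum_Q|Q|^{4/3}(1+|w_Q|^2)$, which tends to zero.

Finally, $\mathbb Eq=\sum_Q\mathbf F(w_Q)1_Q$ does not depend on time and tends to $\mathbf F(w)$ in $L^2$. □

*Claim 2: For $\tilde v:=v-\dot z$, the quantity $\mathcal D$ of Lemma 2.2 tends to zero as $\delta\to0$, uniformly over the realizations.*

*Proof of Claim 2.* By (10), on $\{\nu_Q>0\}$ we have
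$$\gamma\tilde v=(w_Q-h\mathsf M_Q\dot q_Q)+(w-w_Q)+O(\delta|\dot q_Q|).$$
The function $\xi\mapsto R(t/h+\theta_Q)|\xi|-q_Q\cdot\xi$ is Lipschitz with constant $2\max R$. By (9), it vanishes at $\xi=w_Q-h\mathsf M_Q\dot q_Q$. Using (12) with $\varphi=|v'-w_Q|$, we get
$$\mathcal D\le C\sum_Q\int_Q\nu_Q|w-w_Q|+C_h\delta\le C\sum_Q\int_Q|w-w_Q|+C\sqrt h\,\|\nabla v\|_{L^2(\bigcup D_Q)}+C_h\delta.$$
Each term tends to zero. □

Apply Lemma 2.2 with $\dot f\equiv v$, $\tilde y=\gamma^*\mu$ and $\tilde e=-\dot e$. It yields a solution of (1) with
$$\|y-p\|_\infty\le C\sqrt h+\|e\|_\infty+2\|\dot e\|_{L^1}+\sqrt{2\mathcal D}.$$
Choose first $h$ and then $\delta$ small. By the two claims, some realization makes the right side at most $\epsilon$ for all the given velocities. ∎

We can now prove the main result of this section.

**Theorem 4.1.** *Assume $(\mathcal H^\Omega)$ and $(\mathcal H^{\mathcal A})$. Then every concave friction law is attainable.*

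*Proof.* Let $\beta>0$, and let $\omega$ be Lipschitz and nonincreasing on $[0,1]$ with $\omega(1)=0$. Take $\mathsf M=\beta^{-1}\mathrm{Id}$ and $R(\tau)=\beta\tau\omega(\tau)$ on $[0,1]$. For $w\neq0$, the solution of (9) on $[0,1]$ is
$$P(\tau,w)=\beta\tau\min\{|w|,\omega(\tau)\}\frac w{|w|}.$$
Indeed, $w-\mathsf M\partial_\tau P$ vanishes where $\omega>|w|$. Elsewhere it equals $(|w|-\omega-\tau\omega')\,w/|w|$, a nonnegative multiple of $w$. By Proposition 4.1, the law
$$s\mapsto\beta\int_0^1\tau\min\{s,\omega(\tau)\}\,d\tau$$
has property (S). By Lemma 4.1(b), this remains true when $\omega$ is a nonnegative nonincreasing step function. Choosing $\beta$ and the steps, we obtain every finite sum $\sum_ib_i\min\{s,a_i\}$ with $a_i,b_i\ge0$.

Now let $F$ be concave, and set $F(0):=0$. Let $F_k$ interpolate $F$ linearly at the points $j/k$, $0\le j\le k^2$, and be constant on $[k,\infty)$. Each $F_k$ is a sum of the above form. Moreover, $F_k\le F\le C(1+s)$ and $F_k\to F$ pointwise. Lemma 4.1 completes the proof. ∎

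## 5 The Plane Case

In this section, $d=2$ and we prove the converse of Theorem 4.1. The Lamé system has no comparison principle, so we compare the slip locally with that of a scalar problem which has one.

Fix an interval $\Sigma=(x_-,x_+)$ with $\overline\Sigma\subset\Gamma_C$, and let $\varrho(x):=\operatorname{dist}(x,\partial\Sigma)$. With $\kappa:=1/(2\pi\alpha_1)$, set
$$\Lambda\psi(x):=\kappa(-\partial_x^2)^{1/2}\psi(x)=\frac\kappa\pi\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{\psi(x)-\psi(\xi)}{|x-\xi|^2}\,d\xi,$$
understood in the sense of distributions. Functions on $\Sigma$ are extended by zero before $\Lambda$ is applied, and the result is restricted to $\Sigma$. With this convention, $0\le\Lambda1\le C/\varrho$.

The harmonic extension of $x_+^r$ to the upper half-plane is $\rho^r\sin(r(\pi-\theta))/\sin(r\pi)$ in polar coordinates $(\rho,\theta)$. Taking $r=-\frac14$ shows that the half-Laplacian of $1_{\{x>0\}}x^{-1/4}$ equals $\frac14x^{-5/4}$ for $x>0$. Removing a nonnegative part outside $\Sigma$ increases $\Lambda$ on $\Sigma$. Consequently,
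$$\zeta:=\frac8\kappa\big[(x-x_-)^{-1/4}+(x_+-x)^{-1/4}\big]\in L^1(\Sigma)\quad\text{satisfies}\quad\Lambda\zeta\ge2\varrho^{-5/4}.\tag{13}$$

**Lemma 5.1.** *Let $\phi\in L^\infty(\Gamma_C)$, $z=\gamma^*\phi$ and $\varphi=\gamma z|_\Sigma$. Then, on $\Sigma$,*
$$|\varphi|\le C\|\phi\|_{L^\infty}\qquad\text{and}\qquad|\Lambda\varphi-\phi|\le C\|z\|\,\varrho^{-5/4}.$$

*Proof.* Take $\chi\in C_c^\infty(\Gamma_C)$ equal to $1$ near $\overline\Sigma$. Lifting traces to $V$ shows that $\|\chi\phi\|_{H^{-1/2}(\mathbb R)}\le C\|z\|$. By Section 2.2, the reflection of $z-U_{\chi\phi}$ solves the homogeneous Lamé system in a planar neighborhood of $\overline\Sigma$, where its $H^1$ norm is at most $C\|z\|$. Interior estimates give
$$\gamma z=L+k\ \text{ near }\overline\Sigma,\qquad L:=-2\alpha_1\log|\cdot|*(\chi\phi),$$
for some $k\in C^2_c(\mathbb R)$ with $\|k\|_{C^2}\le C\|z\|$. This proves the first bound.

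On $\Sigma$ we have $\Lambda L=\phi$ and $|\Lambda k|\le C\|z\|$. Hence
$$|\Lambda\varphi(x)-\phi(x)|\le C\|z\|+C\int_{\mathbb R\setminus\Sigma}\frac{|L+k|(\xi)}{|x-\xi|^2}\,d\xi.$$
The function $L+k$ is bounded by $C\|z\|$ in $L^4_{\rm loc}$, and by $C\|z\|\log|\xi|$ for large $|\xi|$. Hölder's inequality bounds the last integral by $C\|z\|\varrho(x)^{-5/4}$. ∎

Let $Y$ be the space of functions in $H^{1/2}(\mathbb R)$ that vanish outside $\Sigma$, with inner product $(\varphi,\psi)_Y:=\langle\Lambda\varphi,\psi\rangle$. It is a Hilbert space in which $C_c^\infty(\Sigma)$ is dense, and
$$(\psi,\psi^+)_Y\ge\|\psi^+\|_Y^2.\tag{14}$$

For $e\in Y$, let $\hat e$ be the element of least norm in $\{\psi\in Y:\psi\ge e\}$. Thus $e-\hat e$ is the projection of $e$ onto the cone of nonpositive functions. It follows that $\Lambda\hat e\ge0$ and $(\hat e,\hat e-e)_Y=0$, and (14) gives $\hat e\ge0$. Moreover, $\frac12\|\hat e\|_Y^2$ and $\frac12\|e-\hat e\|_Y^2$ are $C^1$ functions of $e$, with gradients $\hat e$ and $e-\hat e$.

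The next lemma is the Lewy–Stampacchia inequality (see [7]). We include its standard proof.

**Lemma 5.2.** *If $e\in Y$ and $\Lambda e\in L^2(\Sigma)$, then $0\le\Lambda\hat e\le(\Lambda e)^+$. In particular, $\Lambda\hat e$ vanishes a.e. outside $\{\Lambda e>0,\ e\ge0\}$.*

*Proof.* Let $k$ minimize $\frac12\|k\|_Y^2-\int(\Lambda e)^+k$ over $\{k\le\hat e\}$. Then
$$(k,\psi-k)_Y\ge\int(\Lambda e)^+(\psi-k)\quad\text{for all }\psi\le\hat e,$$
so $\Lambda k\le(\Lambda e)^+$. The choice $\psi=\max\{k,e\}$ and (14) give $k\ge e$. The choice $\psi=\hat e$ gives $\|k\|_Y\le\|\hat e\|_Y$. Therefore $k=\hat e$. The last assertion follows from $\int(\hat e-e)\Lambda\hat e=0$ and $\hat e\ge0$. ∎

**Lemma 5.3.** *Let $\epsilon>0$, and let $e$ be the restriction to $\Sigma$ of an element of $H^1(0,t_1;H^{1/2}(\mathbb R))$. Suppose that $e$ is bounded, $e(0)=0$ and $\Lambda e(t)\in L^\infty_{\rm loc}(\Sigma)$. If, for a.e. $t$,*
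$$\dot e\le0\quad\text{a.e. on }\{\Lambda e>\epsilon\varrho^{-5/4}\},$$
*then $e\le\epsilon\zeta$.*

*Proof.* Since $e$ is bounded, all the sets $\{e(t)\ge\epsilon\zeta\}$ lie in one compact set $\Sigma_0\subset\Sigma$. Since $\zeta$ is integrable, we can choose $\chi\in C_c^\infty(\Sigma)$, with $0\le\chi\le1$ and $\chi=1$ near $\Sigma_0$, such that for all $t$
$$\big|\Lambda\big((1-\chi)(e-\epsilon\zeta)\big)\big|\le\epsilon\varrho^{-5/4}\quad\text{on }\Sigma_0.$$

Put $k:=\chi(e-\epsilon\zeta)\in H^1(0,t_1;Y)$. The commutator $[\Lambda,\chi]$ is bounded on $L^2$, so $\Lambda k(t)\in L^2(\Sigma)$. By (13), $\Lambda k\le\Lambda e-\epsilon\varrho^{-5/4}$ on $\Sigma_0$.

A point where $k\ge0$ either belongs to $\Sigma_0$ or satisfies $\chi=0$. Hence $\dot k=\chi\dot e\le0$ a.e. on $\{\Lambda k>0,\ k\ge0\}$. By Lemma 5.2,
$$\frac12\frac d{dt}\|\hat k\|_Y^2=\int_\Sigma\dot k\,\Lambda\hat k\le0.$$
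As $k(0)\le0$, we get $\hat k\equiv0$, that is, $k\le0$. This proves the bound on $\Sigma_0$, and it holds elsewhere by the choice of $\Sigma_0$. ∎

**Theorem 5.1.** *Assume $(\mathcal H^\Omega)$ and $(\mathcal H^{\mathcal A})$ with $d=2$. Then a friction law is attainable if and only if it is concave.*

*Proof.* In view of Theorem 4.1, we only need to prove necessity. Suppose that $F$ is attained by smooth, bounded, strictly positive bounds $g_n$. Let $0<t_0<t_1\le T$ and $\vartheta(t):=\min\{t/t_0,1\}$.

For $c\ge0$, let $\psi_n^c\in H^1(I;Y)$ solve
$$\Lambda\psi+\mu=c\vartheta,\qquad\mu\in g_n\operatorname{Sign}(\dot\psi)\ \text{ on }\Sigma,\qquad\psi(0)=0.\tag{15}$$
This is (2) for the embedding $Y\to L^3(\Sigma)$. The function $\sqrt{(x-x_-)(x_+-x)}$ belongs to $Y$, and its image under $\Lambda$ is the constant $\kappa$ (see [6]). Since $\Lambda\psi_n^c$ is bounded, (14) shows that $\psi_n^c$ is bounded.

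*Claim 1: If $c=\frac12(c_1+c_2)$ with $c_1,c_2\geq 0$, then $\psi_n^c\le\frac12(\psi_n^{c_1}+\psi_n^{c_2})$.*

*Proof of Claim 1.* We first show that the solutions of (15) are nondecreasing in time. Let $y\in H^1(I;Y)$ be defined by $\Lambda y=\mu$. By Lemma 5.2, $0\le\Lambda\hat y\le g_n$. Therefore
$$\frac12\frac d{dt}\|y-\hat y\|_Y^2=c\dot\vartheta\int_\Sigma(y-\hat y)-\int_\Sigma(\mu-\Lambda\hat y)\dot\psi\le0.$$
Hence $y=\hat y$ and $\mu\ge0$. Since $g_n>0$, this forces $\dot\psi\ge0$.

Now set $e:=\psi_n^c-\frac12(\psi_n^{c_1}+\psi_n^{c_2})$, and let $\mu,\mu_1,\mu_2$ be the three forces. Where $\Lambda e>0$, we have $\mu<\frac12(\mu_1+\mu_2)\le g_n$. At such points $\dot\psi_n^c=0$, so $\dot e\le0$. Lemma 5.3 applies for every $\epsilon>0$ and gives $e\le0$. □

*Claim 2: Let $s>0$. For all large $n$, there are bounded functions $\varphi_n^s$ and $\lambda\in g_n\operatorname{Sign}(\dot\varphi_n^s)$ on $I\times\Sigma$, where $\varphi_n^s$ is the trace of an element of $\mathcal L$, such that*
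$$\big|\Lambda\varphi_n^s+\lambda-F(s)\vartheta-s(t-t_0)^+\Lambda1\big|\le C\sqrt{t_0}\,\varrho^{-5/4},\tag{16}$$
$$\|\varphi_n^s(t_1)-s(t_1-t_0)\|_{L^1(\Sigma)}\le C\sqrt{t_0}.\tag{17}$$
*The constant is independent of $n$, $t_0$ and $t_1$.*

*Proof of Claim 2.* Choose $v\in V$ with $0\le\gamma v\le s$ and $\gamma v=s$ on $\Sigma$. Let $\phi:=F(\gamma v)$, with $F(0):=0$, so that $p:=\gamma^*\phi\in\partial J_F(v)$. Consider the load $f:=\vartheta p+(t-t_0)^+v$, and set $u=S_Ff$ and $y=f-u$.

On $[0,t_0]$, the inequality $\langle y,\dot u\rangle\ge J_F(\dot u)$ gives
$$\frac12\frac d{dt}\|u\|^2\le\vartheta\langle p,\dot u\rangle-J_F(\dot u)\le J_F^*(p)<\infty.$$
On $[t_0,T]$, the constant $p$ solves the same inclusion as $y$. Thus $\|y-p\|=\|u-(t-t_0)v\|$ is nonincreasing there.

By attainability, $z:=S_{g_n}f-(t-t_0)^+v$ therefore satisfies $\|z\|_\infty\le C\sqrt{t_0}$ for large $n$. By (2), $z=\gamma^*(\vartheta\phi-\lambda)$, where $\lambda$ is the friction force of $S_{g_n}f$. Lemma 5.1 and the trace inequality prove the claim for $\varphi_n^s:=\gamma S_{g_n}f|_\Sigma$. □

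Fix $s_1,s_2,s>0$ such that
$$F(s)<c:=\tfrac12\big(F(s_1)+F(s_2)\big),$$
and take $n$ large. For $e=\psi_n^{F(s_i)}-\varphi_n^{s_i}$, the relations (15), (16) and $\Lambda1\ge0$ give
$$\Lambda e\le\lambda-\mu+C\sqrt{t_0}\,\varrho^{-5/4}.$$
Where $\mu<\lambda$, the monotonicity of $g_n\operatorname{Sign}$ implies $\dot e\le0$. Lemma 5.3 yields
$$\psi_n^{F(s_i)}\le\varphi_n^{s_i}+C\sqrt{t_0}\,\zeta.\tag{18}$$

Next, Young's inequality gives, for $t\le t_1$,
$$s(t-t_0)^+\Lambda1\le(c-F(s))\vartheta+Ct_1^{5/4}\varrho^{-5/4}.$$
The same argument, applied to $e=\varphi_n^s-\psi_n^c$, then shows that on $[0,t_1]$
$$\varphi_n^s\le\psi_n^c+C\big(\sqrt{t_0}+t_1^{5/4}\big)\zeta.\tag{19}$$

Combine (19), Claim 1 and (18) at time $t_1$, and integrate over $\Sigma$. By (17),
$$\Big(s-\frac{s_1+s_2}2\Big)(t_1-t_0)\le C\big(\sqrt{t_0}+t_1^{5/4}\big),$$
with $C$ independent of $t_0$ and $t_1$. Let $t_0\to0$, divide by $t_1$, and let $t_1\to0$. We obtain $s\le\frac12(s_1+s_2)$.

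Thus $F(s)\ge\frac12(F(s_1)+F(s_2))$ whenever $s>\frac12(s_1+s_2)$. By right-continuity, $F$ is midpoint concave. Being monotone, it is concave. ∎

## 6 The Three-Dimensional Case

In this section, we show that Theorem 5.1 fails for $d=3$. The reason is that the force on an elliptical asperity rotates toward its soft axis while the friction bound decreases.

**Theorem 6.1.** *Assume $(\mathcal H^\Omega)$ and $(\mathcal H^{\mathcal A})$ with $d=3$. Then there is an attainable friction law that is not concave.*

*Proof.* For $E=\operatorname{diag}(1,b)$ with $b>0$, the matrix (8) is diagonal. The difference of its diagonal entries is
$$\alpha_2\int_0^\pi\frac{\cos2\theta}{(\cos^2\theta+b^2\sin^2\theta)^{1/2}}\,d\theta.$$
This tends to zero as $b\to1$. It is nonzero for $b\ne1$, because the denominator is then a strictly monotone function of $\cos2\theta$. Hence there is an admissible $\mathsf M$ with
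$$\mathsf H:=\mathsf M^{-1}=\operatorname{diag}(1,k),\qquad1<k\le\tfrac54.$$

Define $\Pi(q):=q$ if $|q|\le1$. Otherwise, set $\Pi(q):=\exp(-r\mathsf H)q$, where $r>0$ is the unique number for which this vector has norm one. Direct substitution shows that, for $w=0$, the inclusion in (9) carries $q$ to $\Pi(q)$ while $R$ decreases to $1$.

Let $P_n$ solve (9) with
$$R_n(\tau):=\min\{n\tau,\ 1+n|\tau-\tfrac12|,\ n(1-\tau)\},\qquad0\le\tau\le1.$$
Comparison with the zero solution gives $|P_n|\le C|w|$, uniformly in $n$. Fix $w$, put $A:=|\mathsf Hw|$, and let $n$ be large.

* Up to time $\frac12-A/n$, we have $P_n=\tau\mathsf Hw$.
* On $[\frac12-A/n,\frac12]$, the radius decreases from $1+A$ to $1$, and the integral of the forcing is $O(1/n)$. By continuous dependence, $P_n(\frac12)\to\Pi(\frac12\mathsf Hw)$.
* From then until time $1-O(1/n)$, we have $P_n=P_n(\frac12)+(\tau-\frac12)\mathsf Hw$.

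Consequently,
$$\int_0^1P_n(\tau,w)\,d\tau\to\tfrac14\mathsf Hw+\tfrac12\Pi\big(\tfrac12\mathsf Hw\big).$$
Averaging over directions, we find that $F_{\mathsf M,R_n}$ converges pointwise to the continuous friction law
$$F(s)=\frac{1+k}8\,s+\frac12\Phi\Big(\frac s2\Big),\qquad\Phi(s):=\frac1{2\pi}\int_0^{2\pi}\xi_\theta\cdot\Pi(s\mathsf H\xi_\theta)\,d\theta.$$
By Proposition 4.1 and Lemma 4.1, $F$ is attainable.

If $\cos\theta\ne0$, then $\Pi(s\mathsf H\xi_\theta)\to(\operatorname{sgn}\cos\theta,0)$ as $s\to\infty$. Hence $\Phi(s)\to2/\pi$.

For $s=1$, we have $\Pi(\mathsf H\xi_\theta)=\exp(-r\mathsf H)\mathsf H\xi_\theta$ with $0\le r\le\log k$. Therefore
$$\Phi(1)\ge k^{-k}>\frac2\pi.$$
A bounded concave function on $(0,\infty)$ is nondecreasing. Thus $\Phi$ is not concave, and neither is $F$. ∎

## 7 An Application to Viscoelastic Models with Long Memory

We return to the body of [8, Section 7], whose stress is
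$$\sigma(t)=\mathcal A\nabla^su(t)+\int_0^t\mathcal B(t-s,x,\nabla^su(s))\,ds.$$
The memory term defines an operator $B$ by
$$\langle Bu(t),v\rangle:=\int_\Omega\int_0^t\mathcal B(t-s,x,\nabla^su(s)):\nabla^sv\,ds\,dx.$$
As in [8], let $\mathcal B$ be of class $W^{1,2}$ in time with values in $L^\infty(\Omega)$, and let $\mathcal B$ and $\partial_t\mathcal B$ be uniformly Lipschitz in the strain. Differentiation in $t$ then shows that $B$ satisfies $(\mathcal H^B)$. The relaxation operator may be nonlinear, anisotropic and inhomogeneous.

**Problem 7.1** (Tresca friction). Given $f\in\mathcal L$, find $u\in\mathcal L$ such that $u+Bu+\gamma^*\lambda=f$ with $\lambda\in g\operatorname{Sign}(\gamma\dot u)$.

**Problem 7.2** (Rate-dependent friction). Given $f\in\mathcal L$, find $u\in\mathcal L$ such that $f-u-Bu\in\partial J_F(\dot u)$.

**Theorem 7.1.** *Assume $(\mathcal H^\Omega)$, $(\mathcal H^{\mathcal A})$ and $(\mathcal H^B)$. Then Problems 7.1 and 7.2 have unique solutions $u_g$ and $u_F$. For any sequence of friction bounds $g_n$, the following are equivalent:*

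(i) $u_{g_n}\to u_F$ *in $C(I;V)$ for every $f\in\mathcal L$;*

(ii) $S_{g_n}f\to S_Ff$ *in $C(I;V)$ for every $f\in\mathcal L$.*

*In particular, for each concave law $F$, one sequence of smooth positive friction bounds gives* (i) *for all such operators $B$. If $d=2$ and* (i) *holds for some $B$, then $F$ is concave.*

*Proof.* Both problems have the form $u=S(f-Bu)$, with $S=S_g$ or $S=S_F$. By (4) and $(\mathcal H^B)$,
$$\|S(f-Bu_1)(t)-S(f-Bu_2)(t)\|\le2\kappa_B\int_0^t\|u_1-u_2\|\,ds.\tag{20}$$
Thus $u\mapsto S(f-Bu)$ is a history-dependent operator on $C(I;V)$. It has a unique fixed point by the principle used in [8] (see [17, Chapter 2]).

Assume (ii). By (20),
$$\|u_{g_n}(t)-u_F(t)\|\le\|S_{g_n}(f-Bu_F)-S_F(f-Bu_F)\|_\infty+2\kappa_B\int_0^t\|u_{g_n}-u_F\|\,ds,$$
and Gronwall's inequality gives (i).

Conversely, assume (i) and fix $f\in\mathcal L$. The function $u:=S_Ff$ solves Problem 7.2 with load $f+Bu$. Let $u_n$ solve Problem 7.1 with that load and the bound $g_n$. Then $u_n\to u$, and (20) gives
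$$\|S_{g_n}f-u_n\|_\infty\le2\kappa_BT\|u_n-u\|_\infty\to0.$$
This proves (ii). The remaining assertions follow from Theorems 4.1 and 5.1. ∎

**Remark 7.1.** The bounds constructed in Section 4 concentrate on small sets and are not uniformly bounded in $L^\infty$. We have not determined which concave laws remain attainable under such a uniform bound, nor the full class of attainable laws for $d=3$.
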